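\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\bm{X}}
\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Si}{Si}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf How Early Can an Election Be Forecast? Minimax Limits for a Sequence of Vote Batches with Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Votes for $C$ candidates are counted in $K$ rounds, and the winner is to be named after $j$ of them. We ask how accurate any forecast can be in the worst case, when $C$ is fixed and the rounds are independent with a common, arbitrary, unknown law. Up to a constant multiple of $\sqrt K$ rounds, the answer is exactly $1/C$, the accuracy of a blind guess. From a larger multiple of $\sqrt K$ onward, it is $1/C+\exp\{-\Theta(K/j)\}$. We then consider the multinomial model of Deb, Roy and Das, in which the cell probabilities have asymptotically normal perturbations. Suppose that each round has $n$ votes, a fixed fraction $t$ is counted, and $n,K\to\infty$. If $n/K\to\infty$, the best worst-case gain over guessing is still only $\exp\{-\Theta(1/t)\}$. For two candidates in this regime, the accuracy promised by normal theory is unattainable for every $t<1/2$, and is attained at $t=1/2$, where it equals $3/4$. If instead $n/K\to0$, it is attained for every $t$. The impossibility results come from an explicit prior, and the matching forecast from analytic continuation.
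\end{abstract}

{\it Keywords: Election data, Forecasting from partial information, Least favourable prior, Minimax accuracy, Self-normalized sums.}

\section{Introduction}\label{sec:intro}

Election results are commonly released in rounds, and broadcasters try to name the winner well before the last one. Different rounds come from different localities, so their vote shares vary more than multinomial sampling would suggest. A forecaster has to learn this variation from the same few rounds that reveal who is ahead.

\citet{DRD} model the variation by adding an independent random perturbation to the cell probabilities of each round. They assume that the density of the rescaled perturbation converges uniformly to a normal density, and they forecast with a hierarchical normal model. The present paper asks how far any other method could improve on theirs. We find the order of the exponent in the best worst-case gain over guessing, both for arbitrary laws and, when rounds are large compared with their number, under their own assumption.

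\subsection{Motivating Example}

The procedure of \citet{DRD} calls a race only at a posterior probability of at least $99.5\%$. On the 243 constituencies of the 2020 Bihar election, it makes 14 wrong calls when it must wait for half of the votes, and 61 when it must wait for a tenth. On randomly ordered counties from the 2020 presidential election in the USA, it is wrong in $18\%$ to $45\%$ of the orders in six states. The authors trace the latter errors to counties with very large margins, and suggest that their assumption may fail there.

Rare large margins can certainly defeat a particular rule. Suppose that a round gives the first of two candidates a margin of $-K$ with probability $s/K$, and of $+1$ otherwise. After a fraction $t$ of the rounds, the leader is the eventual loser with probability tending to $e^{-st}-e^{-s}$. This is about $70\%$ for $t=0.1$ and $s=2.5$. A forecaster who expected this law would, however, simply bet against a small steady lead. The example therefore leaves open whether some one rule does well against all laws.

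\subsection{Related literature and our contribution}

Sample complexity bounds for winner prediction are given by \citet{BD} and, for district-based elections, by \citet{DKS}. These works sample individual ballots and assume that the margin is a given fraction of the electorate. Here whole rounds are observed and no such margin is assumed. \citet{LHLC} find minimax rates for threshold functionals of a binomial mixture, but their target is the share of batches above a threshold rather than the sign of a total. The contamination argument of \citet{BS} shows that an unseen large round rules out near-certain calls. It does not decide whether guessing can be beaten. To our knowledge, the minimax accuracy studied below has not been determined before.

Our impossibility proof borrows from the polynomial approximation of Boolean functions. Letting the highest of many levels decide the outcome is the idea of the ODD-MAX-BIT function of \citet{Bei}; see also \citet{STT}, \citet{Tha} and \citet{PP}. The order $\sqrt K$ is the approximate degree of the OR function \citep{NS,Spa}. \citet{BW} and \citet{BMTW} construct laws on $K$ bits that such a function distinguishes, although any $j$ bits do so with advantage only $e^{-\Omega(K/j)}$, up to polynomial factors. Lemma~\ref{lem:fejer} is a version of this fact for binomial mixtures. The new step is to combine such mixtures into a prior on \emph{iid} elections under which the winner is \emph{exactly} uniform given the early rounds. The obstacle is that the highest level of a law need not occur in the sample.

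The matching forecast extrapolates from a thinned sample, as do \citet{GT} and \citet{OSW} for unseen species. Complex analysis was used for related extrapolation problems by \citet{MS} and \citet{PSW}. Those works estimate functionals that are linear in an unknown measure. We need to estimate a smoothed sign of a sum of arbitrary real numbers, uniformly in their number and scale, and Proposition~\ref{prop:est} does this. The square-root rate in Theorem~\ref{thm:two}(b) is an analogue, for an unknown law, of the noise stability theorem of \citet{Per}.

\subsection{Organization}

Section~\ref{sec:methods} states the results and describes the prior and the forecast. Section~\ref{sec:app} applies them to permuted counting orders and to sequential calls. Section~\ref{sec:conc} concludes, and the longer proofs are collected in Section~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Preliminaries}

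Round $i$ is a vector $\X_i=(X_{1i},\dots,X_{Ci})^T\in\R^C$, with $C\geqslant2$. Unless stated otherwise, $\X_1,\dots,\X_K$ are iid with law $F$. The winner $W$ is the candidate with the largest total, ties being broken uniformly at random. Let $\D$ be the event that the $C$ totals are not all equal. We consider only laws with $\P(\D)>0$.

A \emph{rule} is a measurable map $g=(g_1,\dots,g_C)$ from the first $j$ rounds to probability vectors, where $g_c$ is the probability of naming candidate $c$. It may depend on $j$ and $K$. The minimax accuracy over a class $\mathcal C$ of laws is
\[
A(j,K;\mathcal C)=\sup_g\inf_{F\in\mathcal C}\E_F(g_W\mid\D).
\]
We write $A(j,K)$ for the class of all laws. Guessing shows that $A(j,K)\geqslant1/C$. The \emph{leader rule} names the candidate who is ahead after $j$ rounds, again breaking ties at random.

To describe the model of \citet{DRD}, fix a positive definite matrix $\Xi$ of order $C-1$. For $\eta>0$, let $\M(n,\eta)$ be the class of laws given by
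\[
\X\mid\bm\varepsilon\sim\mathrm{Multinomial}(n,\bm p+\bm\varepsilon),\qquad \E\bm\varepsilon=\bm0,
\]
where $\bm p$ and $\bm p+\bm\varepsilon$ are probability vectors, and the first $C-1$ coordinates of $\sqrt n\,\bm\varepsilon$ have a density uniformly within $\eta$ of that of $\mathcal N_{C-1}(\bm0,\Xi)$. Their Assumption~1 requires that $\eta\to0$ as $n\to\infty$.

Throughout, $\Phi$ is the standard normal distribution function, $\bm e_c$ is the $c$th unit vector, and $\sgn0=0$. The symbol $\lesssim$ hides an absolute constant.

\subsection{Model framework and main results}

Put
\begin{equation}\label{eq:r}
r=\left\lfloor\frac{\sqrt K}{(2C-1)\sqrt{C-1}}\right\rfloor,
\end{equation}
which is $\lfloor\sqrt K/3\rfloor$ for two candidates.

\begin{theorem}\label{thm:main}
There are $\kappa_1,\kappa_2,\kappa_3>0$, depending only on $C$, such that the following hold for all $1\leqslant j\leqslant K$.
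\begin{itemize}
\item[(a)] If $j\leqslant r$, then $A(j,K)=1/C$.
\item[(b)] $A(j,K)\leqslant 1/C+e^{-\kappa_1K/j}$.
\item[(c)] If $j\geqslant\kappa_3\sqrt K$, then $A(j,K)\geqslant1/C+e^{-\kappa_2K/j}$.
\end{itemize}
\end{theorem}

One might expect asymptotic normality of the perturbations to remove this barrier. It does not when the rounds are large.

\begin{theorem}\label{thm:model}
Fix $t\in(0,1)$ and $\eta>0$. Let $K\to\infty$ with $j=\lfloor tK\rfloor$ and $n/K\to\infty$. Then
\[
\frac1C+e^{-\kappa_2/t}\leqslant\liminf A(j,K;\M(n,\eta))\leqslant\limsup A(j,K;\M(n,\eta))\leqslant\frac1C+e^{-\kappa_1/t}.
\]
The upper bound holds even if the class is restricted to $\bm p=(1/C,\dots,1/C)^T$.
\end{theorem}

\begin{remark}
The bounds do not involve $\eta$. By a diagonal argument they persist when $\eta\to0$ slowly enough, so the hard laws can be taken to satisfy Assumption~1 of \citet{DRD}, with $\bm p$ and $\Xi$ known. It is essential that $K$ grows with $n$, because the hard laws depart from normality on events of probability of order $1/K$.
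\end{remark}

For two candidates we can compare with normal theory. If the round margins are exactly normal, the minimax accuracy at fraction $t$ is
\[
\gamma(t)=\frac12+\frac1\pi\sin^{-1}\sqrt t
\]
(see the proof of Theorem~\ref{thm:two}). Its gain over guessing is of order $\sqrt t$, against $e^{-\Theta(1/t)}$ above.

\begin{theorem}\label{thm:two}
Let $C=2$.
\begin{itemize}
\item[(a)] For even $K$, $A(K/2,K)=3/4=\gamma(1/2)$, and the leader rule is minimax.
\item[(b)] For $K/2\leqslant j<K$, we have $\pi^{-1}\sqrt{1-j/K}\leqslant1-A(j,K)\leqslant250\sqrt{1-j/K}$.
\item[(c)] Fix $t\in(0,1)$ and $\eta>0$, and let $n,K\to\infty$ with $j=\lfloor tK\rfloor$. If $n/K\to0$, then $A(j,K;\M(n,\eta))\to\gamma(t)$. If $n/K\to\infty$, then
\[
\limsup A(j,K;\M(n,\eta))\leqslant\min\{\gamma(t),(1+t)/2\}.
\]
\end{itemize}
\end{theorem}

Note that $(1+t)/2<\gamma(t)$ for $0<t<1/2$. With large rounds, half of the count is thus the earliest stage at which the normal-theory accuracy can be guaranteed. It is also the waiting time that \citet{DRD} impose in their applications.

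The leader rule does not achieve the rate in (b). Let a round have margin $-(K-3/2)$ with probability $1/K$, and $+1$ otherwise. If exactly one margin is negative and it is not the last, the lead changes in the last round. This has probability tending to $1/e$. The rule we use instead counts the latest $K-j$ rounds twice.

\subsection{An unfavourable prior}\label{subsec:prior}

Assume $r\geqslant1$, and put $h=C-1$, $N=2hr$ and $d=N+r$. For integers $-d<m\leqslant d$, let $\theta_m=m\pi/d$ and $u_m=\sin^2(\theta_m/2)$. Define the normalized Fej\'er kernel and two measures on $[0,1]$ by
\[
\Gamma(\theta)=\left(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\right)^2,\qquad
\mu_+=\sum_{m\text{ even},\,m\ne0}\Gamma(\theta_m)\delta_{u_m},\qquad
\mu_-=\sum_{m\text{ odd}}\Gamma(\theta_m)\delta_{u_m}.
\]
Let $\Delta_j=0$ for $j\leqslant r$, and $\Delta_j=7\exp\{-r^2/(2j)\}$ for $j>r$.

\begin{lemma}\label{lem:fejer}
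The masses of $\mu_+$ and $\mu_-$ are $1/(2h)$ and $1+1/(2h)$. If $P(u)=\sum_{k=0}^jb_k\binom jku^k(1-u)^{j-k}$ with all $|b_k|\leqslant1$, then
\[
\left|P(0)+\int P\,d\mu_+-\int P\,d\mu_-\right|\leqslant\Delta_j.
\]
\end{lemma}

\begin{proof}
We have $\Gamma(\theta)=(N^{-1}\sum_ke^{ik\theta})^2$, where $k$ runs in unit steps from $-(N-1)/2$ to $(N-1)/2$. This trigonometric polynomial has degree $N-1<d$ and mean $1/N$. Its sums over even $m$ and over odd $m$ therefore both equal $d/N=1+1/(2h)$. As $\Gamma(0)=1$, this gives the masses.

Let $f(\theta)=\Gamma(\theta)P(\sin^2(\theta/2))$, with Fourier coefficients $\hat f(l)$. The quantity to be bounded is
\[
\sum_m(-1)^mf(\theta_m)=2d\sum_{k\in\mathbb Z,\ k\text{ odd}}\hat f(kd).
\]
It vanishes for $j\leqslant r$, since $f$ then has degree less than $d$.

On the lines $\operatorname{Im}\theta=\pm\sigma$ we have $|\sin(\theta/2)|^2+|\cos(\theta/2)|^2=\cosh\sigma$, so that $|P|\leqslant e^{j\sigma^2/2}$. By Parseval's identity, the mean of $|\Gamma|$ on these lines is at most $e^{N\sigma}/N$. Shifting the contour to $\sigma=(|l|-N)/j$ gives
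\[
|\hat f(l)|\leqslant N^{-1}\exp\{-(|l|-N)^2/(2j)\},\qquad |l|>N.
\]
Put $x=r^2/(2j)$. Since $kd-N\geqslant(3k-2)r$ for $k\geqslant1$, and $4d/N\leqslant6$, the quantity is at most $6\sum_{k=1,3,\dots}e^{-(3k-2)^2x}$ in modulus. This is at most $7e^{-x}$ if $x\geqslant1/2$. If $x<1/2$, the trivial bound $2+1/h\leqslant3$ is already less than $7e^{-x}$.
\end{proof}

A \emph{word} of length $k\geqslant0$ is a sequence $v=(c_0;s_1,c_1;\dots;s_k,c_k)$, with numbers $s_\ell\in[0,1]$ and candidate labels satisfying $c_0=1$ and $c_\ell\ne c_{\ell-1}$. It defines a law $F_v$ as follows. A round starts at level $0$. For $\ell=1,\dots,k$ in turn, its level is overwritten by $\ell$, independently with probability $s_\ell$. A round that ends at level $\ell$ equals $(4K)^\ell\bm e_{c_\ell}$. One round outweighs all rounds of lower levels together. Hence the winner is unique, and is the label of the highest level that occurs.

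We place two measures on words. In both, each new label is uniform among its $h$ possible values. The measure $\pi_k$ lives on words of length $k$ and gives $(s_1,\dots,s_k)$ the weight $\mu_+^{\otimes k}$. The measure $\tilde\pi_k$ lives on words of length $k+1$ and uses $\mu_+^{\otimes k}\otimes\mu_-$.

Let $a_\pm=\int(1-s)^K\,d\mu_\pm(s)$. Since $d^2\leqslant K/h$, every $m\neq0$ satisfies
\[
(1-u_m)^K\leqslant e^{-K\theta_m^2/4}\leqslant e^{-\pi^2h/4}\leqslant\frac1{5C}.
\]
Thus $a_+\leqslant1/(20h)$ and $Ca_-\leqslant3/10$. We can therefore choose $\lambda\in[h,3h/2]$ with
\begin{equation}\label{eq:lambda}
\frac h\lambda+\frac{Ca_-}{1-a_+\lambda}=1,
\end{equation}
because the left side is at least $1$ at $\lambda=h$, and at most $2/3+12/37<1$ at $\lambda=3h/2$. The prior $\Pi$ is the probability measure proportional to
\begin{equation}\label{eq:prior}
\lambda^{-1}\pi_0+\sum_{k\geqslant0}\lambda^k\tilde\pi_k.
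\end{equation}
The total mass is finite because $\lambda/(2h)\leqslant3/4$. The prior does not depend on $j$.

\begin{proposition}\label{prop:prior}
For every $1\leqslant j\leqslant K$ and every rule $g$,
\[
\left|\int\E_{F_v}(g_W)\,d\Pi(v)-\frac1C\right|\leqslant\Delta_j.
\]
In particular, under $\Pi$ the winner is uniform and independent of the first $r$ rounds.
\end{proposition}

\begin{remark}
The rounds need not differ in size. If $C$ divides $n$ and $C(4K)^\ell\leqslant n$, level $\ell$ can be realized by giving every candidate $n/C-(4K)^\ell$ votes and giving $c_\ell$ a further $C(4K)^\ell$. Words too long for this have prior probability tending to $0$ as $n\to\infty$. So parts (a) and (b) of Theorem~\ref{thm:main} hold in this limit for rounds of equal, known size.
\end{remark}

\subsection{Prediction}\label{subsec:pred}

For a real vector $x$, let $S(x)=\sum_kx_k$ and $V(x)=(\sum_kx_k^2)^{1/2}$. Define
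\[
\Psi(x)=2\Phi\{S(x)/V(x)\}-1,\qquad\Psi(0)=0.
\]
This has the sign of the total. It can be estimated from a thinned sample with a uniformly small bias.

\begin{proposition}\label{prop:est}
There is an absolute constant $\kappa_0$ with the following property. For $q\in(0,1]$ and $L>0$, there is an odd measurable real function $G$ of finite real sequences, with $|G|\leqslant\kappa_0e^{L/q}$, such that
\[
|\E\,G(x_I)-\Psi(x)|\leqslant\kappa_0e^{-L/8}\qquad\text{for all $K$ and all $x\in\R^K$}.
\]
Here $x_I$ retains each coordinate independently with probability $q$. The function $G$ does not depend on the order of its arguments.
\end{proposition}

To obtain a forecast, take $q=j/(2K)$ and put
\[
f(x_1,\dots,x_j)=\frac1{\kappa_0e^{L/q}}\sum_{m=0}^j\binom Kmq^m(1-q)^{K-m}G(x_1,\dots,x_m).
\]
Let $x^{cc'}_i=X_{ci}-X_{c'i}$ be the margin of $c$ over $c'$ in round $i$. Our rule is
\begin{equation}\label{eq:rule}
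g_c=\frac1C+\frac1{C^2}\sum_{c'\ne c}f(x^{cc'}_1,\dots,x^{cc'}_j).
\end{equation}
This is a probability vector, since $f$ is odd and $|f|\leqslant1$. With $L$ depending only on $C$, it achieves the bound in Theorem~\ref{thm:main}(c).

\section{Application to permuted orders and sequential calls}\label{sec:app}

\citet{DRD} also test their method by fixing an election and permuting its rounds. Call a fixed election \emph{decisive} if it has a unique winner, whose final margin over each rival is at least half the sum of the absolute round margins between the two.

\begin{corollary}
Suppose that the rounds of a fixed election are revealed in uniformly random order, and that the forecaster sees only $K$ and the revealed vectors. The minimax accuracy over decisive elections satisfies (a)--(c) of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
In a sample from $F_v$, let the highest level $\ell$ occur $m\geqslant1$ times. In units of $(4K)^\ell$, the winner's margin over any rival is at least $m-1/4$, and the absolute margins sum to at most $m+1/4$. The sample is thus decisive. It is also exchangeable, so averaging and Proposition~\ref{prop:prior} give (a) and (b), as in the proof of Theorem~\ref{thm:main}. In a decisive election $S(x^{Wc})\geqslant V(x^{Wc})/2>0$ for $c\neq W$, so (c) follows from \eqref{eq:fixed} below.
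\end{proof}

The freedom to choose when to call does not avoid the barrier. Any sequential procedure becomes a rule if we let it guess whenever it has made no call by round $j$. Under $\Pi$, therefore,
\[
\left|\P(\text{correct call by round }j)-C^{-1}\P(\text{call by round }j)\right|\leqslant\Delta_j.
\]
Calls made within the first $r$ rounds are correct with probability exactly $1/C$, whatever confidence the procedure reports.

\section{Conclusions}\label{sec:conc}

Early forecasts from the counts alone can be made to beat guessing under every law, once a large enough multiple of $\sqrt K$ rounds is available. The guaranteed gain is exponentially small in $K/j$. Uniform convergence of the perturbation density to a normal density does not change this rate when $n/K\to\infty$. Better early guarantees in that regime need further input, such as control of the tails or information about the uncounted rounds.

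These are worst-case statements, and they do not assert that real elections resemble the prior $\Pi$. Our constants $\kappa_1$ and $\kappa_2$ are far apart, and the exponential bounds are not numerically informative at the roughly 32 rounds of a Bihar constituency. The rule \eqref{eq:rule} shows that the rate is sharp, but is not intended for practical use. The best constant in the exponent, and the exact two-candidate accuracy at other fractions $t\in(0,1)$ than one half, remain open.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
Subtract $1/C$ from each coordinate of $g$, so that $\sum_cg_c=0$ and $|g_c|\leqslant1$. For a word $v$ with last label $c(v)$, put
\[
P_c(v)=\E_{F_v}g_c,\qquad R(v)=P_{c(v)}(v),\qquad Q(v)=\E_{F_v}g_W.
\]
The average of $P_c(v)$ over $c\ne c(v)$ is $-R(v)/h$.

Let $v'=(v;s,c)$ extend $v$ by one level. A sample from $F_{v'}$ arises from a sample from $F_v$ by overwriting each round with probability $s$. If any round is overwritten, then $W=c$. Taking the expectation of $g_W-g_c$ gives
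\begin{equation}\label{eq:rec}
Q(v')=R(v')+(1-s)^K\{Q(v)-P_c(v)\}.
\end{equation}
Conditioning on the number of overwritten rounds among the first $j$ shows that $s\mapsto R(v')$ is a polynomial of the form in Lemma~\ref{lem:fejer}. Its value at $s=0$ is $P_c(v)$.

Let $R_k,Q_k$ be the integrals of $R,Q$ against $\pi_k$, and $\tilde R_k,\tilde Q_k$ their integrals against $\tilde\pi_k$. Lemma~\ref{lem:fejer} gives
\[
\tilde R_k=R_{k+1}-R_k/h+e_k,\qquad|e_k|\leqslant(2h)^{-k}\Delta_j.
\]
With $T_k=Q_k+R_k/h$, equation \eqref{eq:rec} gives
\[
Q_{k+1}=R_{k+1}+a_+T_k,\qquad\tilde Q_k=\tilde R_k+a_-T_k.
\]
Since $Q_0=R_0$, it follows that $T_0=(C/h)R_0$ and $T_{k+1}=(C/h)R_{k+1}+a_+T_k$.

All these sequences are $O((2h)^{-k})$, so the series below converge absolutely. With $\mathcal R=\sum_k\lambda^kR_k$, the recursion yields $\sum_k\lambda^kT_k=(C/h)\mathcal R/(1-a_+\lambda)$. Hence
\[
\frac{Q_0}\lambda+\sum_k\lambda^k\tilde Q_k
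=\frac{\mathcal R}h\left(\frac h\lambda-1+\frac{Ca_-}{1-a_+\lambda}\right)+\sum_k\lambda^ke_k.
\]
The bracket vanishes by \eqref{eq:lambda}. The last sum has modulus at most $\Delta_j\sum_k(\lambda/2h)^k$, which is at most $\Delta_j$ times the mass of \eqref{eq:prior}. This proves the inequality. For $j=r$, apply it to the rule that names a posterior mode of $W$. The largest posterior probability then has mean $1/C$, so the posterior is uniform almost surely.
\end{proof}

We turn to Proposition~\ref{prop:est}. For $\chi:\R\to\mathbb C$ and a finite real sequence $x$, define
\[
H_\chi(x)=\frac1{\pi i}\int_0^\infty\Big\{\prod_k\chi(\omega x_k)-\prod_k\chi(-\omega x_k)\Big\}\frac{d\omega}\omega.
\]
When $\chi$ is the characteristic function of iid multipliers $\xi_k$, this is the inversion formula for $\E\sgn\sum_k\xi_kx_k$. We need a bound, uniform in $x$, for functions $\chi$ that are not characteristic functions.

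\begin{lemma}\label{lem:H}
Let $M\geqslant1$ and $b\in[-M,M]$. Let $\chi$ be continuously differentiable, with $\chi(0)=1$ and equal limits at $\pm\infty$. Suppose that
\begin{itemize}
\item[(i)] $|\chi(y)|\leqslant1-\min(y^2,1)/M$ for all $y$;
\item[(ii)] $|\chi'(y)-ib|\leqslant M|y|$ for $|y|\leqslant1$, and $|\chi'(y)|\leqslant M/y^2$ for $|y|\geqslant1$.
\end{itemize}
Then the integral converges absolutely, and $|H_\chi(x)|\lesssim M^3$ for every finite sequence $x$.
\end{lemma}

\begin{proof}
We may discard the zero coordinates of $x$. By (ii) and $|\chi|\leqslant1$, the expression in braces is
\begin{equation}\label{eq:dom}
\lesssim M\sum_k\min(|\omega x_k|,|\omega x_k|^{-1})
\end{equation}
in modulus, which gives absolute convergence.

We first remove the linear phase. Put
\[
\tau(y)=\frac y{1+y^2},\qquad\beta(y)=\chi(y)e^{-ib\tau(y)},\qquad\rho(y)=\min(y^2,|y|^{-1}).
\]
We have $|\beta'|=|\chi'-ib\tau'\chi|$. For $|y|\leqslant1$, the bounds $|1-\chi|\leqslant2M|y|$ and $|1-\tau'|\leqslant3y^2$ give $|\beta'|\leqslant6M^2|y|$. For $|y|\geqslant1$ we have $|\beta'|\leqslant2M/y^2$. Consequently
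\begin{equation}\label{eq:beta}
|y\beta'(y)|\leqslant6M^2\rho(y),\qquad|\beta(y)-\beta(-y)|\leqslant6M^2\rho(y).
\end{equation}
The second bound follows by integrating $\beta'$ from $0$ when $|y|\leqslant1$, and from $\pm\infty$ otherwise. A direct calculation gives $|y\tau'(y)-\tau(y)|\leqslant2\rho(y)$.

Substitute $\omega=e^s$, and define
\[
\alpha(s)=b\sum_k\tau(e^sx_k),\qquad B_\pm(s)=\prod_k\beta(\pm e^sx_k),\qquad D(s)=\sum_kD_0(e^sx_k),
\]
where $D_0(y)=\int_0^{|y|}\rho(u)\,du/u\leqslant\frac32\min(y^2,1)$. Then $D'(s)=\sum_k\rho(e^sx_k)$. By (i), $|\beta(y)|\leqslant e^{-D_0(y)/(2M)}$. Thus $|B_\pm|\leqslant e^{-D/(2M)}$, and the product with any one factor omitted has modulus at most $3e^{-D/(2M)}$. The product rule, telescoping and \eqref{eq:beta} now give
\begin{equation}\label{eq:three}
|B_+'|+|B_+-B_-|+|(\alpha'-\alpha)B_+|\lesssim M^2D'e^{-D/(2M)}.
\end{equation}
The integral of the right side over $\R$ is at most $2M^3$.

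Let $\Si(a)=\int_0^a\sin u\,du/u$, so that $|\Si|\leqslant2$. The integrand of $\pi iH_\chi(x)$ with respect to $s$ is
\[
e^{i\alpha}B_+-e^{-i\alpha}B_-
=e^{-i\alpha}(B_+-B_-)+2i\frac{\sin\alpha}\alpha(\alpha-\alpha')B_++2i\{\Si(\alpha)\}'B_+.
\]
The first two terms are controlled by \eqref{eq:three}. As $\alpha(s)\to0$ when $s\to\pm\infty$, the third term integrates by parts to $-2i\int\Si(\alpha)B_+'\,ds$. This too is controlled by \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $w(y)=1-e^{iy-y^2/2}$. For $q\in(0,1]$ and complex $z$ with
\begin{equation}\label{eq:adm}
q(\re z+3/4)\geqslant5/8,
\end{equation}
put
\[
\chi_{q,z}(y)=1-\frac{w(y)}{q\{1+zw(y)\}},\qquad Z=1+|z|.
\]
We check that Lemma~\ref{lem:H} applies with $M\lesssim Z^5$. Note that \eqref{eq:adm} implies $\re z\geqslant-1/8$ and $1/q\leqslant2Z$.

Fix $y\ne0$ and write $a=e^{-y^2/2}$. Since $ay^2\leqslant2a\sinh(y^2/2)=1-a^2$, we have $|w|^2\leqslant(1-a)^2+ay^2\leqslant2(1-a^2)$. Hence
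\[
\re\frac1w=\frac12+\frac{1-a^2}{2|w|^2}\geqslant\frac34.
\]
It follows that $|1+zw|\geqslant5|w|/8$. Together with $1\leqslant|1+zw|+|z||w|$, this gives $|1+zw|^{-1}\leqslant2Z$.

Write $\chi_{q,z}=1-1/\zeta$ with $\zeta=q(z+1/w)$. Then $\re\zeta\geqslant5/8$, so
\[
1-|\chi_{q,z}|^2=\frac{2\re\zeta-1}{|\zeta|^2}\geqslant\frac{|w|^2}{16Z^2}.
\]
As $|w|\geqslant\max(a|\sin y|,1-a)\gtrsim\min(|y|,1)$, condition (i) holds with $M\lesssim Z^2$. Next,
\[
\chi_{q,z}'=-\frac{w'}{q(1+zw)^2}.
\]
Thus $\chi_{q,z}'(0)=i/q$ and $|\chi_{q,z}''|\lesssim Z^5$, while $|\chi_{q,z}'(y)|\lesssim Z^3/y^2$ for $|y|\geqslant1$. This is (ii) with $b=1/q$. The limits at $\pm\infty$ agree because $w\to1$. We conclude that
\begin{equation}\label{eq:poly}
|H_{\chi_{q,z}}(x)|\lesssim Z^{15}\qquad\text{for all $x$, under \eqref{eq:adm}}.
\end{equation}

Fix $x$, and let $H(z)=H_{\chi_{1,z}}(x)$. By the domination \eqref{eq:dom}, $H$ is continuous on $\re z\geqslant-1/8$ and holomorphic in the interior. At the origin,
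\[
H(0)=\frac2\pi\int_0^\infty\sin\{\omega S(x)\}\,e^{-\omega^2V(x)^2/2}\frac{d\omega}\omega=\Psi(x).
\]
On the line $\re z=1/q$, condition \eqref{eq:adm} holds. The identity $1-q+q\chi_{q,z}=\chi_{1,z}$ and the independence of the thinning give
\[
\E H_{\chi_{q,z}}(x_I)=H(z),\qquad\re z=1/q.
\]
Define
\[
G(x)=\re\left[\frac1{2\pi i}\int_{\re z=1/q}H_{\chi_{q,z}}(x)\frac{e^{Lz}}{z(1+z)^{16}}\,dz\right],
\]
with the line oriented upward. This function is odd and symmetric in its arguments, and \eqref{eq:poly} gives $|G|\lesssim e^{L/q}$. Take the expectation of $G(x_I)$ and move the contour to $\re z=-1/8$, which \eqref{eq:poly} permits. The only pole crossed is $z=0$, with residue $H(0)=\Psi(x)$. The remaining integral is $\lesssim e^{-L/8}$, again by \eqref{eq:poly}.
\end{proof}

The next lemma shows that an iid election is not always close on the self-normalized scale.

\begin{lemma}\label{lem:anti}
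Extend the rounds to an iid sample of size $2K$, and put $U^2=\max_{c,c'}\sum_{i=1}^{2K}(x_i^{cc'})^2$. Let $\mathcal E$ be the event that, in the first $K$ rounds, $S(x^{Wc})\geqslant V(x^{Wc})/4>0$ for some $c$. Then $\mathcal E\subseteq\D\subseteq\{U>0\}$, and $\P(\mathcal E)\geqslant\P(U>0)/48$.
\end{lemma}

\begin{proof}
The inclusions are immediate. Condition on the unordered collection of $2K$ rounds, suppose $U>0$, and let $x=x^{cc'}$ for a pair attaining the maximum. Put
\[
T=\sum_{i=1}^{2K}x_i,\qquad\sigma^2=T^2+\sum_{i=1}^K(x_i-x_{K+i})^2.
\]
The order is uniformly random, so $\E\sigma^2=T^2+(2KU^2-T^2)/(2K-1)\geqslant U^2$. If $T^2\geqslant U^2/2$, then always $\sigma^2\geqslant U^2/2$. Otherwise $\sigma^2\leqslant5U^2/2$, and the bound on the mean gives $\P(\sigma^2\geqslant U^2/2)\geqslant1/4$.

Condition further on the unordered pairs $\{\X_i,\X_{K+i}\}$. Then $2\sum_{i\leqslant K}x_i=T+\sum_i\pm|x_i-x_{K+i}|$ with independent fair signs. Its second moment is $\sigma^2$ and its fourth moment is at most $3\sigma^4$. By the Paley--Zygmund inequality, its square is at least $\sigma^2/2$ with probability at least $1/12$.

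Altogether, $|\sum_{i\leqslant K}x_i|\geqslant U/4$ with probability at least $1/48$. The winner then leads the weaker of $c$ and $c'$ by at least $U/4$. Since $V\leqslant U$ for every pair of candidates, $\mathcal E$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Proposition~\ref{prop:prior}. If $r\geqslant1$, then $r$ is at least half the fraction in \eqref{eq:r}, and the same proposition gives
\begin{equation}\label{eq:explicit}
A(j,K)-\frac1C\leqslant\min\left[1-\frac1C,\ 7\exp\left\{-\frac{K/j}{8(C-1)(2C-1)^2}\right\}\right].
\end{equation}
If $r=0$ this holds trivially, since the second entry exceeds $1$. For a small enough $\kappa_1$, the right side is at most $e^{-\kappa_1K/j}$ for all $K/j\geqslant1$. This proves (b).

For (c), use the rule \eqref{eq:rule} and suppose that $j^2\geqslant24LK$. Consider first a fixed $x\in\R^K$ revealed in uniformly random order. An initial segment of independent $\mathrm{Binomial}(K,q)$ length is distributed, up to order, as $x_I$. Since $Kq=j/2$, Chernoff's bound shows that this length exceeds $j$ with probability at most $e^{-j/6}$. Therefore
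\[
\left|\kappa_0e^{L/q}\,\E f-\Psi(x)\right|\leqslant\kappa_0e^{-L/8}+\kappa_0e^{2LK/j-j/6}\leqslant2\kappa_0e^{-L/8},
\]
where we used $2LK/j\leqslant j/12$ and $j\geqslant24L$. For a fixed election in random order, this gives
\begin{equation}\label{eq:fixed}
\E g_W-\frac1C\geqslant\frac{e^{-2LK/j}}{\kappa_0C^2}\Big\{\sum_{c\ne W}\Psi(x^{Wc})-2C\kappa_0e^{-L/8}\Big\}.
\end{equation}

For iid rounds, apply \eqref{eq:fixed} conditionally on the unordered rounds and on $W$. Every $\Psi(x^{Wc})$ is nonnegative. By Lemma~\ref{lem:anti}, their sum has conditional mean at least $\psi_0=\{2\Phi(1/4)-1\}/48$ given $\D$. Choose $L$ so that $2C\kappa_0e^{-L/8}\leqslant\psi_0/2$, and put $\kappa_3=\sqrt{24L}$. The gain over $1/C$ is then at least $\psi_0e^{-2LK/j}/(2\kappa_0C^2)$. As $K/j\geqslant1$, the constant factor can be absorbed into the exponent.
\end{proof}

To place the prior inside the multinomial model, consider laws of a pair $(\ell,c)$ consisting of a level and a label. Call such a law \emph{$\Lambda$-sparse} if $\ell\in\{0,\dots,\Lambda\}$, $\P(\ell>0)\leqslant\Lambda/K$, and level $0$ always has label $1$. If the draws of the highest level among $K$ iid draws share one label, call it the \emph{top label}.

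\begin{lemma}\label{lem:embed}
Fix $\Lambda\in\mathbb N$, $\eta>0$ and $\delta\in(0,1)$, and let $K\to\infty$ with $n/K\to\infty$. For all large $K$, there is a Markov kernel from pairs to count vectors with the following property. For each $\Lambda$-sparse law, $K$ iid draws from it can be coupled with $K$ iid rounds from some $F\in\M(n,\eta)$ with uniform $\bm p$, so that with probability at least $1-2\delta$:
\begin{itemize}
\item[(i)] the rounds equal the outputs of the kernel, applied independently to the draws;
\item[(ii)] the top label, if defined, is the unique winner.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M\geqslant4$ be a constant to be chosen. Put $y_0=M/\sqrt K$, and $y_\ell=M^{\ell+1}\sqrt K$ for $\ell\geqslant1$. To a draw $(\ell,c)$ attach the shift $\bm J=y_\ell(\bm e_c-\bm p)$. Independently, let $\bm J^*$ equal $-(K/\delta)\E\bm J$ with probability $\delta/K$, and $\bm0$ otherwise. Independently again, let $\bm Z$ be a normal vector with coordinate sum zero and first $C-1$ coordinates $\mathcal N_{C-1}(\bm0,\Xi)$, conditioned on $\|\bm Z\|_\infty\leqslant\sqrt n/(2C)$. Define $F$ by
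\[
\bm\varepsilon=(\bm J+\bm J^*+\bm Z)/\sqrt n.
\]
This has mean zero. Uniformly over $\Lambda$-sparse laws, $\bm J$ and $\bm J^*$ are $O(\sqrt K)=o(\sqrt n)$. So $\bm p+\bm\varepsilon$ is a probability vector for large $K$.

The density of $\sqrt n\,\bm\varepsilon$ is a mixture of translates of the density of $\bm Z$. The latter converges uniformly to the normal density, which is bounded and Lipschitz. The translation is $O(K^{-1/2})$ except with probability at most $(\Lambda+\delta)/K$. Hence $F\in\M(n,\eta)$ for large $K$.

The kernel sends $(\ell,c)$ to a $\mathrm{Multinomial}(n,\bm p+(\bm J+\bm Z)/\sqrt n)$ vector. It does not depend on the sparse law. We couple its output to equal the round whenever $\bm J^*=\bm0$, so (i) fails with probability at most $\delta$.

Except with probability $4\Lambda/M$, at most $M/4$ draws have positive level. Condition on such draws, with top label $c$, and let $c'\neq c$. If the highest level is $0$, then $\sum_i(J_{ci}-J_{c'i})=M\sqrt K$. If it is $\ell\geqslant1$, this sum is at least
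\[
y_\ell-Ky_0-(M/4)(y_\ell/M)\geqslant y_\ell/2\geqslant M\sqrt K.
\]
In the kernel outputs, the total margin of $c$ over $c'$ thus has conditional mean at least $M\sqrt{nK}$. Its conditional variance is at most $\kappa nK$, with $\kappa$ depending only on $\Xi$. By Chebyshev's inequality, $c$ is the unique winner except with probability $C\kappa/M^2$. It remains to choose $M$ with $4\Lambda/M+C\kappa/M^2\leqslant\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
The lower bound follows from Theorem~\ref{thm:main}(c). For the upper bound, fix $\delta\in(0,1/2)$.

Under $\Pi$, a word has length $k+1$ with probability at most $(3/4)^k$. Given the length, the $s_\ell$ are independent, with laws proportional to $\mu_\pm$. For $m\ne0$, the bounds $d\geqslant\frac12\sqrt{K/h}$ and $|\sin(\theta_m/2)|\geqslant|m|/d$ give
\[
Ku_m\leqslant\pi^2hm^2,\qquad\Gamma(\theta_m)\leqslant9/(4m^2).
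\]
Hence the length and $K\sum_\ell s_\ell$ are tight, uniformly in $K$. So there is $\Lambda$, not depending on $K$, such that the law of the level and label is $\Lambda$-sparse with $\Pi$-probability at least $1-\delta$.

Let $g$ be any rule for count vectors. Composing it with the kernel of Lemma~\ref{lem:embed} gives a rule for the draws, which we extend arbitrarily to levels above $\Lambda$. By Proposition~\ref{prop:prior}, some $\Lambda$-sparse word gives this rule accuracy at most $(1/C+\Delta_j)/(1-\delta)$. For the corresponding $F\in\M(n,\eta)$,
\[
\E_F(g_W\mid\D)\leqslant\frac{(1/C+\Delta_j)/(1-\delta)+2\delta}{1-2\delta}.
\]
Let $K\to\infty$ and then $\delta\to0$. This gives the bound \eqref{eq:explicit} with $1/t$ in place of $K/j$, and hence the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $x_i=X_{1i}-X_{2i}$ and $S_k=x_1+\dots+x_k$. With $f=g_1-g_2$, the accuracy of a rule is
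\begin{equation}\label{eq:acc}
\frac12+\frac{\E(f\sgn S_K)}{2\P(S_K\ne0)}.
\end{equation}
If $x_1$ is symmetric, then $\E(\sgn S_K\mid x_1,\dots,x_j)$ is zero or has the sign of $S_j$, so the leader rule is optimal for that law.

If $x_1\sim\mathcal N(\theta/\sqrt K,1)$ and $t=j/K$, conditioning on $S_K$ shows that the leader rule has accuracy
\begin{equation}\label{eq:normal}
\E\,\Phi\Big(\sqrt{t/(1-t)}\,|\theta+\xi|\Big),\qquad\xi\sim\mathcal N(0,1).
\end{equation}
Since $|\theta+\xi|$ stochastically dominates $|\xi|$, this is smallest at $\theta=0$. There it is the probability that two centred normal variables with correlation $\sqrt t$ agree in sign, namely $\gamma(t)$. In particular, $A(j,K)\leqslant\gamma(j/K)$. This gives the upper bound in (a) and the first inequality in (b).

\smallskip\noindent{\it Part (a).} Let $T_1,T_2$ be the margins of the two halves, and let $p_+,p_-,p_0$ be the probabilities that $T_1$ is positive, negative and zero. By exchangeability,
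\begin{align*}
\E(\sgn T_1\sgn S_K)&=\tfrac12\E\{(\sgn T_1+\sgn T_2)\sgn(T_1+T_2)\}\\
&=p_+^2+p_-^2+p_0(1-p_0)\geqslant\tfrac12(1-p_0^2)\geqslant\tfrac12\P(S_K\ne0).
\end{align*}
By \eqref{eq:acc}, the leader rule has accuracy at least $3/4$.

\smallskip\noindent{\it Part (b).} Put $m=K-j$ and $B=\lfloor K/m\rfloor\geqslant2$. Write $S_K=R+T_1+T_2$, where $T_1$ is the margin of the last $m$ counted rounds and $T_2$ that of the uncounted rounds. Use $f=\sgn(R+2T_1)$.

The total $S_K$ is the midpoint of $R+2T_1$ and $R+2T_2$. If it is nonzero, at least one of these has its sign. Both do unless $T_1\ne T_2$ and $-R$ lies in the closed interval between $2T_1$ and $2T_2$. Call this last event $\mathcal B$. Exchanging $T_1$ and $T_2$ gives
\[
\P(S_K\ne0)-\E(f\sgn S_K)\leqslant\P(\mathcal B).
\]

The rounds in $R$ contain $B-2$ disjoint blocks of length $m$, with margins $T_3,\dots,T_B$. Take independent copies $T_3',\dots,T_B'$. The variables $\delta_2=|T_1-T_2|$ and $\delta_i=|T_i-T_i'|$, $3\leqslant i\leqslant B$, are iid. Let $\nu=\#\{2\leqslant i\leqslant B:\delta_i\geqslant\delta_2\}$. Condition on $T_1$, $T_2$, the leftover rounds and the unordered pairs $\{T_i,T_i'\}$. Then $R$ is a constant plus a uniformly random subset sum of $\delta_3,\dots,\delta_B$.

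By \citet{Erd}, if $k$ numbers are each at least $\delta>0$, then at most $\binom k{\lfloor k/2\rfloor}\leqslant2^k/\sqrt{k+1}$ of their subset sums lie in a half-open interval of length $\delta$. Three such intervals with $\delta=\delta_2$ cover the interval in $\mathcal B$. Therefore
\[
\P(\mathcal B)\leqslant3\,\E\big(\nu^{-1/2}\mathbf 1\{\delta_2>0\}\big)
\leqslant\frac3{B-1}\sum_{k=1}^{B-1}k^{-1/2}\,\P(\max_i\delta_i>0)
\leqslant\frac{6\,\P(\max_i\delta_i>0)}{\sqrt{B-1}}.
\]
The middle step uses exchangeability, and the fact that at least $k$ of the $\delta_i$ are as large as the $k$th largest. The $\delta_i$ involve at most $2K$ rounds, so $\P(\max_i\delta_i>0)\leqslant48\,\P(S_K\ne0)$ by Lemma~\ref{lem:anti}. By \eqref{eq:acc}, the error probability is at most $144/\sqrt{B-1}$. As $B-1\geqslant K/(3m)$, this is at most $250\sqrt{m/K}$.

\smallskip\noindent{\it Part (c).} Take uniform $\bm p$ and $\bm\varepsilon=\bm Z/\sqrt n$, with $\bm Z$ as in the proof of Lemma~\ref{lem:embed}. This law lies in $\M(n,\eta)$ for large $n$. The variable $x_1/\sqrt n$ is symmetric, with variance at least $1$ and a bounded fourth moment. The leader rule is optimal for this law, and its accuracy tends to $\gamma(t)$ by the central limit theorem. So the upper limit is at most $\gamma(t)$ in both regimes.

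Suppose $n/K\to0$, and take any sequence of laws in $\M(n,\eta)$. We show that the leader rule has lower limiting accuracy at least $\gamma(t)$, passing to subsequences as needed. We have
\[
|x_1|\leqslant n,\qquad\E x_1=n(2p_1-1),\qquad\sigma^2=\mathrm{Var}(x_1)\geqslant4np_1(1-p_1).
\]
If $p_1\notin[1/4,3/4]$, Chebyshev's inequality shows that the accuracy tends to $1$. Otherwise $|x_1-\E x_1|/(\sigma\sqrt K)\lesssim\sqrt{n/K}\to0$, so Lindeberg's theorem applies to $S_j$ and $S_K-S_j$. We may assume that $\sqrt K\,\E x_1/\sigma\to\theta\in[-\infty,\infty]$. The accuracy tends to $1$ if $\theta$ is infinite, and to \eqref{eq:normal} otherwise. Both limits are at least $\gamma(t)$.

Finally, suppose $n/K\to\infty$, and fix an integer $s\geqslant1$. Let a draw have positive level with probability $s/K$. In that case let its level be uniform on $\{1,\dots,s^3\}$, with an independent fair label. This law is $s^3$-sparse. Except with probability $e^{-s}+1/(2s)$, the highest level is positive and occurs once. Given this, that draw is uncounted with probability $1-j/K$, and its label is then a fair coin independent of the counted draws. Any rule thus names it with conditional probability at most $(1+j/K)/2$. Apply Lemma~\ref{lem:embed} as in the proof of Theorem~\ref{thm:model}, and let $K\to\infty$, $\delta\to0$ and $s\to\infty$ in this order.
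\end{proof}

\end{document}
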